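# Which Generalized Linear Models Need Instruments for Causal Discovery?

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery with generalized linear structural equations and unmeasured confounders usually relies on instrumental variables. This article determines the outcome families for which such outside information is necessary. The variables follow a known exponential family with its canonical link, every pair may be confounded, and no instrument is observed. The true confounders are jointly normal, but a competing explanation of the data may use any confounder distribution.

For continuous families and a generic confounder covariance, the graph and all effects are identifiable if and only if the family is not Gaussian. This includes bounded outcomes. For integer-valued families, the effects are identifiable given a causal order if and only if the variance function is unbounded. The order is also identifiable when the variance tends to infinity. The continuous result rests on the complex zeros of the moment generating function, and the integer-valued converse on a stability property of the Stieltjes moment problem. Whenever the graph is identifiable, it can be recovered consistently without imposing normality. Under a mild growth condition, however, the effects admit no uniform polynomial rate of estimation.

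## 1 Introduction

Gene regulatory networks and similar systems are often studied through proportions, counts and binary outcomes. Generalized linear structural equations accommodate such data. An unmeasured common cause can imitate a directed edge, however, and the usual remedy is to find instruments.

Wang, Shen and Pan (2023) developed this remedy into a discovery method, GAMPI, extending the peeling algorithm of Li, Shen and Pan (2023). They add jointly normal confounders to the linear predictors and require a valid instrument for every variable. They also argue that a nonlinear link makes it unnecessary for most instruments to be valid, a requirement of the linear theory (Chen et al., 2024). Zou, Li and Lin (2026) allow all instruments in a linear model to be invalid, but need heteroscedasticity and at least as many auxiliary variables as nodes. Zhang and Li (2026) handle confounded counts through an intervention at every node.

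Without auxiliary data, count graphs can be identified when there are no confounders (Park and Raskutti, 2018; Song, Park and Park, 2026). Qiao et al. (2026) treat latent variables in Poisson branching models. The linear non-Gaussian approach of Shimizu et al. (2006) extends to general confounding under restrictions on which pairs are confounded (Wang and Drton, 2023; Tramontano, Drton and Etesami, 2024). Closest to our setting, Li, Shen and Pan (2024) identify additive models whose effects grow sublinearly, and Kong, Yang and Wang (2022) identify the effects of multiple causes on a binary outcome through a non-probit link. Both work within models whose confounders are Gaussian.

This article takes up the suggestion in GAMPI that the link matters, and asks which families need an instrument at all. Call a family *exceptional* if it is Gaussian, or if it is integer-valued with a bounded variance function. Our contributions are as follows.

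1. Given a causal order, the effects are identifiable without instruments exactly when the family is not exceptional. Competing models may have arbitrary confounders, and no pair of variables is assumed unconfounded.
2. A peeling procedure identifies the order for every continuous non-Gaussian family and for every integer-valued family that is not sub-Gaussian.
3. For every exceptional family, including those with infinite support, we construct an interval of effects that fit the data exactly.
4. We give a consistent estimator of the graph and show that uniform polynomial rates for the effects are unattainable.

The role of the Gaussian family recalls the errors-in-variables theorem of Reiersøl (1950). Here there is a second, discrete class of exceptions, which contains the logistic model.

Section 2 sets up the model, and Section 3 describes the identification and estimation procedures. Section 4 gives the classification, and Section 5 discusses its limits. Examples and proofs are in the Appendix.

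## 2 Generalized Structural Equation Models

### 2.1 Families, Graphs, and Confounders

Let $\nu$ be a probability measure on $\mathbb R$ such that $L(\theta)=\int e^{\theta y}\nu(dy)$ is finite for every real $\theta$. This finiteness is needed if a normal confounder is to be added to the canonical parameter. Put
$$A=\log L,\qquad P_\theta(dy)=e^{\theta y-A(\theta)}\nu(dy).$$
Then $A'$ is the inverse link, and $A''(\theta)$ is the variance of $P_\theta$.

We consider two types of family, according to the support $\mathcal Y$ of $\nu$. The family is *continuous* if $\mathcal Y$ is a nondegenerate interval. It is *integer-valued* if $\mathcal Y$ consists of at least two consecutive integers. In both cases $\mathcal Y$ may be unbounded. The family is *sub-Gaussian* if $A(\theta)\le C(1+\theta^2)$ for some $C$.

Let $U=(u_{kj})$ be the weighted adjacency matrix of a directed acyclic graph on $p\ge2$ nodes. Draw confounders $h=(h_1,\dots,h_p)$ from a law $Q$. Then generate the variables in a causal order, so that given $h$ and the earlier variables,
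$$Y_j\sim P_{\eta_j},\qquad \eta_j=h_j+\sum_k u_{kj}Y_k. \tag{1}$$
Only $Y$ is observed, and its law is denoted by $\mathbb P_{U,Q}$. This is the GAMPI model with a common family and no instruments.

A set $S$ of nodes is *ancestral* if it contains the parents of its members. In that case $Y_S$ follows (1) with parameters $U_{SS}$ and the law of $h_S$.

### 2.2 Identifiability

A *rival* of the true pair $(U,Q)$ is a pair $(U',Q')$ with $\mathbb P_{U',Q'}=\mathbb P_{U,Q}$. Here $U'$ is acyclic and $Q'$ is any probability law on $\mathbb R^p$. We call $U$ *identifiable* if every rival has $U'=U$. We call it *identifiable given a causal order* if this holds for all rivals compatible with that order.

The assumptions below concern the true pair only.

**Assumption 1 (Normal confounders).** $Q=N(\mu,\Sigma)$, with $\Sigma$ positive definite.

**Assumption 2 (Nondegeneracy).** If the family is continuous and sub-Gaussian, then $\det(\Sigma_{SS}+U_{SS})\neq0$ for every nonempty ancestral set $S$.

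Assumption 1 is the nonsingular case of the confounder assumption in GAMPI. For each $U$, Assumption 2 excludes only a Lebesgue null set of covariance matrices. It always holds when $\Sigma+(U+U^\top)/2$ is positive definite.

## 3 Method

### 3.1 Identifying the Causal Order via Peeling

Say that $j\in S$ *passes the mixture test in $S$* if the conditional law of $Y_j$ given $Y_{S\setminus j}$ is a mixture of the $P_\theta$. Precisely, on an extension of the probability space there is a real random variable $\theta$ such that $Y_j\sim P_\theta$ given $(\theta,Y_{S\setminus j})$. This is a property of the observed law.

**Proposition 1 (Identification of leaves).** *Let Assumptions 1 and 2 hold. Suppose that the family is continuous and non-Gaussian, or that it is not sub-Gaussian. If $S$ is ancestral, then $j$ passes the mixture test in $S$ if and only if $j$ has no child in $S$.*

Proposition 1 gives a bottom-up peeling procedure at the population level. Start with all nodes, remove those that pass the test, and repeat. Reversing the sequence of removals yields a causal order.

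For bounded continuous outcomes, the mechanism is analytic. A mixture density is a Laplace transform in $y_j$, so it stays bounded when $y_j$ moves in the imaginary direction. A child of $j$ contributes a factor $e^{-cy_j^2}$, which grows in that direction. The complex zeros of $L$ prevent the remaining factor from offsetting this growth.

### 3.2 Identifying Parent-Child Effects

Once an order is available, the same idea applies to a parent together with its child's confounder. A wrong coefficient leaves a multiple of the parent inside the supposed confounder, and this destroys the mixture representation of the parent.

**Proposition 2 (Identification of effects).** *Under Assumptions 1 and 2, if the family is not exceptional, then $U$ is identifiable given any of its causal orders.*

### 3.3 Estimation

For an integer $B\ge1$, let $\mathcal K_B$ consist of the pairs $(U',Q')$ such that $U'$ is acyclic, its nonzero entries have absolute values in $[1/B,B]$, and $\int|h|\,dQ'\le B$. Let $\mathbb P_n$ be the empirical law of $n$ independent observations. Write $d_{\rm K}$ for the supremum distance between distribution functions.

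Given a tolerance $\tau_n$, take the smallest $B$ for which some pair in $\mathcal K_B$ satisfies
$$d_{\rm K}(\mathbb P_n,\mathbb P_{U',Q'})\le\tau_n. \tag{2}$$
Let $\widehat U$ be the matrix of any such pair, and set $\widehat U=0$ if no such $B$ exists.

## 4 Theory

We first show that the exceptions in Proposition 2 are unavoidable.

**Proposition 3 (Exceptional families).** *Let Assumption 1 hold, and let the family be exceptional. Suppose that node $1$ has no parents and $l\ne1$. There is $\delta_0>0$, depending only on $\nu$ and $\Sigma$, such that for every $|\delta|<\delta_0$ some rival has matrix*
$$U_\delta=U-\delta e_1e_l^\top .$$

Thus weak edges out of a root can be inserted, deleted or changed in sign without altering the observed law. Combining the three propositions gives the main results.

**Theorem 1 (Classification given an order).** *Under Assumptions 1 and 2, $U$ is identifiable given a causal order if and only if the family is neither Gaussian nor integer-valued with bounded variance function.*

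**Theorem 2 (Classification with unknown order).** *Let Assumptions 1 and 2 hold.*

*(a) For a continuous family, $U$ is identifiable if and only if the family is not Gaussian. When it is identifiable, every rival also has $Q'=Q$.*

*(b) For an integer-valued family, $U$ is identifiable if the family is not sub-Gaussian, and it is not identifiable if $A''$ is bounded. In particular, if $A''$ has limits in $[0,\infty]$ at $\pm\infty$, then $U$ is identifiable if and only if $A''$ is unbounded.*

Table 1 lists examples. A nonlinear link is not by itself enough. For integer-valued outcomes, the dividing condition in Theorem 1 is the bound on $A''$ that appears in Assumption 3 of Wang, Shen and Pan (2023).

**Table 1.** Identifiability without instruments under Assumptions 1 and 2.

| Family | Base measure $\nu$ | Graph and effects identifiable |
|---|---|---|
| Gaussian | normal | No |
| Truncated Gaussian | normal, restricted to a proper interval | Yes |
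| Continuous Bernoulli | uniform on $[0,1]$ | Yes |
| Bernoulli, binomial | $\propto\binom Ny$ | No |
| Discrete Gaussian | $\propto e^{-y^2}$ on $\mathbb Z$ or $\mathbb N_0$ | No |
| Poisson, Conway–Maxwell–Poisson | $\propto(y!)^{-a}$, $a>0$ | Yes |

The last result describes what identifiability provides statistically.

**Theorem 3 (Graph recovery and its cost).** *Let Assumption 1 hold, with $p$ fixed.*

*(a) Suppose that $U$ is identifiable, $\tau_n\to0$ and $n\tau_n^2\to\infty$. Then $\widehat U\to U$ in probability. For all large $n$, the graph of $\widehat U$ equals that of $U$ with probability at least $1-Ce^{-n\tau_n^2}$.*

*(b) Suppose that each derivative of $A$ grows at most exponentially. For every $\kappa>0$ there are pairs $(U_n,Q_n)$ with $\|U_n-U\|_{\max}=n^{-\kappa}$ such that the density of $Q_n$ is within a factor of $3$ of that of $Q$, and*
$$\big\|\mathbb P_{U_n,Q_n}^{\otimes n}-\mathbb P_{U,Q}^{\otimes n}\big\|_{\rm TV}\to0 .$$

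Part (b) covers the Poisson family and all families with bounded support. By the two-point testing bound, no estimator has a polynomial rate uniformly over these confounder laws.

## 5 Discussion

Whether a confounded generalized linear model needs instruments depends on the family in two ways. Among continuous families, only the Gaussian family fails. Among integer-valued families, the growth of the variance decides. Theorem 3(b) shows that outside information remains valuable for precision even where identification does not require it.

One case is left open. For integer-valued sub-Gaussian families whose variance oscillates without bound, we identify the effects given an order, but we do not settle the order. We also do not know whether Assumption 2 can be removed for a common family.

The family must be known, and the estimator (2) is not designed for efficient computation. The proofs apply unchanged to node-specific families that are all continuous, sub-Gaussian and non-Gaussian. Graphs mixing discrete and continuous nodes require further work.

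## Appendix A. Illustrative Examples

### A.1 The Nondegeneracy Condition

With node-specific families, Assumption 2 cannot be dropped. Take $p=2$, $\mu=0$ and $u_{12}=u\ne0$. Choose $\Omega=\Sigma^{-1}$ with $\Omega_{12}=-1/u$, so that $\det(\Sigma+U)=0$. Let $\nu_1$ be uniform on $[0,1]$, and define $\nu_2$ by
$$L_2(w)\propto\int e^{xw/u-\Omega_{11}x^2/2}L_1(x)^{-1}dx .$$
Both families are continuous, sub-Gaussian and non-Gaussian.

By (3) below, the density of $Y$ with respect to $\nu_1\otimes\nu_2$ is proportional to $\exp\{uy_1y_2+y_2^2/(2\Omega_{22})\}$. Hence $Y_1$ given $Y_2$ has canonical parameter $uY_2$. The reversed edge is therefore a rival, with $h_1'=0$ and $h_2'$ distributed as $\eta_2$.

### A.2 The True Confounder Law

Assumption 1 cannot be replaced by a tail bound. Let $\nu$ be uniform on $[0,1]$, and give $h$ a density proportional to $L(h_1)g(h)$, where $g$ is a normal density. This is the law of a normal vector plus an independent bounded vector.

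The factor $e^{-A(x)}$ in (11) below now cancels. For small $\delta$, $M_z$ is then the exponential of a convex quadratic, and hence the Laplace transform of a Gaussian measure. The construction in Appendix B.4 produces a rival with matrix $U_\delta$.

## Appendix B. Technical Proofs

### B.1 Preliminaries

Throughout, $i=\sqrt{-1}$, and $c,C$ are positive constants that may change between occurrences. Let $g$ be the $N(\mu,\Sigma)$ density, and let $\Omega=\Sigma^{-1}$. Expanding the Gaussian exponent shows that $Y$ has density
$$N(y)=\int\prod_k e^{y_k\eta_k-A(\eta_k)}\,g(\eta-U^\top y)\,d\eta=e^{-q(y)}\mathcal F(Ty) \tag{3}$$
with respect to $\nu^{\otimes p}$, where
$$T=I+\Omega U^\top,\qquad q(y)=\tfrac12y^\top U\Omega U^\top y+y^\top U\Omega\mu,$$
$$\mathcal F(z)=\int e^{z\cdot\eta}F(\eta)\,d\eta,\qquad F(\eta)=\frac{g(\eta)}{\prod_kL(\eta_k)} .$$
Jensen's inequality gives $L(\theta)\ge e^{\theta A'(0)}$. Thus $\mathcal F$ is entire, and
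$$|\mathcal F(z)|\le\mathcal F(\operatorname{Re}z)\le Ce^{C|\operatorname{Re}z|^2}. \tag{4}$$

A subscript $S$ denotes the same objects for the model on an ancestral set $S$. Since $T_S=\Sigma_{SS}^{-1}(\Sigma_{SS}+U_{SS})^\top$, the condition in Assumption 2 says that $T_S$ is invertible.

We may replace $(Y,h)$ by $(-Y,-h)$, or shift all coordinates of $Y$ by the same constant. These operations reflect or shift $\nu$ and change $\mu$, but preserve $U$ and $\Sigma$.

**Lemma 1.**

*(a) In a continuous family, the mixture $\int P_\theta\,\pi(d\theta)$ determines $\pi$. If the Laplace transform of a positive measure agrees $\nu$-almost everywhere with an entire function, then they agree at every point whose real part is interior to $\mathcal Y$.*

*(b) If the family is sub-Gaussian and non-Gaussian, then $L$ has a pair of nonreal conjugate zeros.*

*(c) If $W$ is entire on $\mathbb C^d$ and $|W(x+iy)|\le Ce^{-|x|^2+C|y|^2}$, then $W(x)=\int w(\xi)e^{i\xi\cdot x}d\xi$ on $\mathbb R^d$, with $|w(\xi)|\le Ce^{-c|\xi|^2}$.*

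**Proof.** (a) A set of full $\nu$-measure is dense in $\mathcal Y$. The Laplace transform is therefore finite on the interior of $\mathcal Y$ and analytic on the corresponding strip. The identity theorem gives the second claim. Uniqueness of Laplace transforms, applied to $\pi(d\theta)/L(\theta)$, gives the first.

(b) Since $|L(z)|\le L(\operatorname{Re}z)$, the entire function $L$ has order at most two. If it had no zeros, Hadamard's factorization theorem would make $A$ quadratic and $\nu$ Gaussian. Finally, $L$ is positive on $\mathbb R$ and $L(\bar z)=\overline{L(z)}$.

(c) In $w(\xi)=(2\pi)^{-d}\int W(x)e^{-i\xi\cdot x}dx$, shift the contour by $-i\xi/(2C)$. Then apply Fourier inversion. ∎

### B.2 Proof of Proposition 1

We may assume that $S$ contains all nodes. A leaf passes the test with $\theta=\eta_j$, whatever the confounder law.

Conversely, suppose that $j$ passes and has a child. For almost every value of the other coordinates, $y_j\mapsto N(y)$ agrees $\nu$-almost everywhere with the Laplace transform of a positive measure. By Hölder's inequality, Lemma 1(a) and continuity of $N$, the function $\log N$ is convex in $y_j$ on $\mathcal Y^p$. For a continuous family we also obtain
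$$|N(y+ise_j)|\le N(y),\qquad y\in\mathcal Y^p,\ s\in\mathbb R. \tag{5}$$

**Case 1: the family is continuous, sub-Gaussian and non-Gaussian.**

*Step 1: decay in one direction.* Put $u=U^\top e_j\neq0$, $c_0=u^\top\Omega u/2>0$ and $a=Te_j$. Since $\operatorname{Re}q(y+ise_j)=q(y)-c_0s^2$, equations (3) and (5) give
$$|\mathcal F(Ty+isa)|\le e^{-c_0s^2}\mathcal F(Ty).$$
As $T$ is invertible, $T\mathcal Y^p$ contains a closed real ball, with center $x_0$ and radius $r>0$. On this ball,
$$|\mathcal F(x+isa)|\le Ce^{-c_0s^2}. \tag{6}$$

*Step 2: decay at nearby frequencies.* For a real unit vector $v$, let $f(t)=\mathcal F(x_0+isa+tv)$ for $t\in\mathbb C$. Apply the three-circles theorem to
$$\omega\mapsto f\{r(\omega+\omega^{-1})/2\},\qquad 1\le|\omega|\le s^{7/8}.$$
By (6), the logarithm of its modulus is at most $C-c_0s^2$ on the inner circle. By (4), it is at most $Cs^{7/4}$ on the outer circle.

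Every $t$ with $|t|\le s^{3/4}$ has a preimage with $1\le|\omega|\le1+2s^{3/4}/r$. For large $s$, this preimage satisfies $\log|\omega|\le0.9\log s^{7/8}$. Hence $\log|f(t)|\le-c_0s^2/10+Cs^{7/4}$, uniformly in $v$. Taking $t$ imaginary gives, for large $s$,
$$|\mathcal F(x_0+i(sa+\xi))|\le e^{-cs^2},\qquad \xi\in\mathbb R^p,\ |\xi|\le s^{3/4}. \tag{7}$$

*Step 3: isolating one pole in each coordinate.* By Lemma 1(b), choose zeros $\zeta_k$ of $L$ with $a_k\operatorname{Im}\zeta_k\ge0$. Define
$$W(\eta)=\frac{e^{-x_0\cdot\eta}}{g(\eta)}\prod_k\frac{L(\eta_k)e^{-\lambda\eta_k^2}}{\eta_k-\zeta_k}.$$
This function is entire. Because $|L(z)|\le Ce^{C(\operatorname{Re}z)^2}$, it satisfies the hypothesis of Lemma 1(c) when $\lambda$ is large. Therefore
$$I(s):=\int e^{(x_0+isa)\cdot\eta}F(\eta)W(\eta)\,d\eta=\int w(\xi)\,\mathcal F(x_0+i(sa+\xi))\,d\xi .$$
Use (7) for $|\xi|\le s^{3/4}$, and use (4) and the decay of $w$ elsewhere. This gives $|I(s)|\le Ce^{-cs^{3/2}}$.

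On the other hand, the integral factorizes:
$$I(s)=\prod_kJ_k(sa_k),\qquad J_k(t)=\int\frac{e^{itx-\lambda x^2}}{x-\zeta_k}\,dx .$$
If $a_k>0$, moving the contour above $\zeta_k$ gives
$$J_k(t)=2\pi i\,e^{it\zeta_k-\lambda\zeta_k^2}+O\big(e^{-t(\operatorname{Im}\zeta_k+1)}\big),\qquad t\to\infty.$$
Thus $|J_k(sa_k)|\ge ce^{-Cs}$ for large $s$. The case $a_k<0$ is symmetric. If $a_k=0$, then
$$\operatorname{Im}J_k(0)=\operatorname{Im}\zeta_k\int e^{-\lambda x^2}|x-\zeta_k|^{-2}dx\neq0 .$$
Hence $|I(s)|\ge ce^{-Cs}$, which contradicts the upper bound.

**Case 2: the family is not sub-Gaussian.** This case uses identification at infinity, in the spirit of Chamberlain (1986).

After a reflection, $\limsup_{\theta\to+\infty}A(\theta)/\theta^2=\infty$, so $\mathcal Y$ is unbounded above. After a shift, $0$ is an atom of $\nu$ or an interior point of $\mathcal Y$. The convex function $A^*(t)=\sup_\theta\{t\theta-A(\theta)\}$ is then finite and nonnegative on $[0,\infty)$.

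We have $\liminf_{t\to\infty}A^*(t)/t^2=0$. Otherwise, taking $t=A'(\theta)$ would give $A(\theta)=t\theta-A^*(t)\le C\theta^2$ for large $\theta$. Fix an integer $K\ge2$, and put $m=Kn$. By convexity of $A^*$, along some sequence of integers $n\to\infty$,
$$\alpha_n:=\max_{0\le t\le2m}A^*(t)=o(n^2).$$
For $0\le t\le2m$ we have $t\theta-A(\theta)\le\alpha_n$. The choices $t=0$ and $t=2m$ also give
$$m\theta-A(\theta)\le\alpha_n-m|\theta|.$$

Let $l$ be a child of $j$, and let $S'$ consist of $l$ and its ancestors. Node $j$ still passes the test in $S'$, so $f(t)=\log N_{S'}(te_j+me_l)$ is convex on $\mathcal Y$. The preceding bounds give $f(0)\le p\alpha_n$ and
$$f(m)\le p\alpha_n+\log\mathbb E\,e^{-m|h_l+u_{jl}m|}\le p\alpha_n+C-cm^2 .$$
For the last inequality, split the expectation according to whether $|h_l|>|u_{jl}|m/2$.

Node $l$ has no child in $S'$. Restricting the integral in (3) to $[0,1]^{S'}$ therefore gives $f(n)\ge-C(1+n^2)$. None of these constants depends on $K$. Convexity now implies
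$$-C(1+n^2)\le f(n)\le(1-K^{-1})f(0)+K^{-1}f(m)\le p\alpha_n+C-cKn^2 .$$
This is impossible when $K$ is large and $n\to\infty$. ∎

### B.3 Proof of Proposition 2

Label the nodes in the given order, and suppose that a compatible rival has $U'\ne U$. Choose $l$ such that $d=(U-U')e_l\ne0$. Let $j<l$ be the largest index with $\delta:=d_j\neq0$. Put $S=\{1,\dots,j\}$, and regard $d$ as a vector in $\mathbb R^S$.

If $A''$ is unbounded, reflect so that it is unbounded on $[0,\infty)$. Then $\mathcal Y$ is unbounded above. Indeed, an upper bound $b$ would give $A''(\theta)\le\int(b-y)^2\nu(dy)$ for $\theta\ge0$, by stochastic monotonicity of $P_\theta$.

**Step 1: an observable Laplace transform.** In either model, define $Z=\eta_l-\sum_ku'_{kl}Y_k$, using that model's $\eta_l$. Then $Z=h_l+d\cdot Y_S$ in the true model, and $Z=h'_l$ in the rival.

For a continuous family, Lemma 1(a) determines the conditional law of $\eta_l$ given $Y_1,\dots,Y_{l-1}$. Hence $(Y_S,Z)$ has the same law in both models.

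For an integer-valued family and $m\in\mathbb N_0$, we have $\mathcal Y+m\subset\mathcal Y$. This gives the identity underlying the formula of Robbins (1956):
$$\sum_{y\in\mathcal Y}\frac{\nu\{y-m\}}{\nu\{y\}}P_\theta\{y\}=e^{m\theta}.$$
Consequently, $\mathbb E[e^{mZ};Y_S=y]$ is the same in both models.

In the true model, the measure $\mathbb E[e^{mZ};Y_S\in\cdot\,]$ has density
$$R(y,m)=e^{m\,d\cdot y}\int e^{mh_l}\prod_{k\le j}e^{y_k\eta_k-A(\eta_k)}g(h)\,dh, \tag{8}$$
where $\eta_k=h_k+(U_{SS}^\top y)_k$. Write the law of $h_l$ given $h_S$ as $N(\beta_0+\beta\cdot h_S,\sigma^2)$. As in (3),
$$R(y,m)=\exp\{m\,d\cdot y-m\beta\cdot U_{SS}^\top y+m\beta_0+\sigma^2m^2/2-q_S(y)\}\,\mathcal F_S(T_Sy+m\beta). \tag{9}$$
In particular, $R$ is entire.

The rival's version of (8) has no factor $e^{m\,d\cdot y}$, and its parameters $\eta'_1,\dots,\eta'_j$ do not depend on $y_j$. For fixed $y_1,\dots,y_{j-1}$, it is therefore the Laplace transform in $(y_j,m)$ of a positive measure on $\mathbb R^2$.

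In the continuous case, the two versions agree for almost every $y$ and all rational $m$. As in Lemma 1(a), for almost every $(y_1,\dots,y_{j-1})$ they then agree whenever $\operatorname{Re}y_j$ is interior to $\mathcal Y$ and $m\in\mathbb C$. Using continuity of $R$ to remove null sets, we obtain:

- **(i)** For both types of family, $\log R$ is midpoint convex in $(y_j,m)\in\mathcal Y\times\mathbb N_0$.
- **(ii)** For a continuous family, $|R(y+ise_j,it)|\le R(y,0)$ for all $y\in\mathcal Y^S$ and $s,t\in\mathbb R$.

**Step 2: unbounded variance.** Fix $y_1,\dots,y_{j-1}$, and write $R(n,m)$ for the value at $y_j=n$. Let $\mathbb E_n$ denote expectation under the law of $h$ proportional to the integrand of (8) at $(n,1)$.

We use the inequality of Brascamp and Lieb (1976): a density $e^{-V}$ with $\nabla^2V\succeq\Omega$ has covariance at most $\Sigma$. It applies to this law and to all its exponential tilts. Hence
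$$\mathbb E_ne^{\pm2(h_l-\mathbb E_nh_l)}\le e^{2\Sigma_{ll}}.$$
Let $\chi=\operatorname{sign}\delta$, and fix an integer $D\ge1$. For large $n$ and any real $\theta$, (i) and the Cauchy–Schwarz inequality give
$$\begin{aligned}1&\le\frac{R(n+D,1-\chi)\,R(n-D,1+\chi)}{R(n,1)^2}\\&=e^{-2|\delta|D}\,\mathbb E_ne^{D\eta_j-\chi h_l}\;\mathbb E_ne^{-D\eta_j+\chi h_l}\le e^{2\Sigma_{ll}-2|\delta|D}\,\mathbb E_ne^{2D|\eta_j-\theta|}.\end{aligned} \tag{10}$$

We show that the last expectation can be made arbitrarily close to one. Under $\mathbb E_n$, the density of $\eta_j$ is proportional to $e^{nx-\Phi(x)}$. Here $\Phi$ is smooth and does not depend on $n$. Also $\Phi-A$ is convex, because marginals of log-concave functions are log-concave.

Choose $\theta\to+\infty$ along a sequence on which $A''(\theta)\to\infty$, and put $\epsilon=A''(\theta)^{-1/2}$. For independent $X,X'\sim P_\theta$,
$$A(\theta+\epsilon)+A(\theta-\epsilon)-2A(\theta)=\log\mathbb E\cosh\{\epsilon(X-X')\}\ge\log2 .$$
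By convexity, $\Phi'(\theta+\epsilon)-\Phi'(\theta-\epsilon)\ge\epsilon^{-1}\log2$.

Let $n$ be an integer nearest to the midpoint of these two derivatives, and put $M=(\epsilon^{-1}\log2-1)/2$. Then $M\to\infty$ and $n\ge\Phi'(0)+M\to\infty$. Outside $[\theta-\epsilon,\theta+\epsilon]$, the log-density of $\eta_j$ falls away from the interval at rate at least $M$. Thus $(|\eta_j-\theta|-\epsilon)_+$ is stochastically smaller than an exponential variable of rate $M$, and
$$\mathbb E_ne^{2D|\eta_j-\theta|}\le e^{2D\epsilon}\frac{M}{M-2D}\to1 .$$
Now (10) gives $|\delta|D\le\Sigma_{ll}$ for every $D$, a contradiction.

**Step 3: bounded variance.** The family is now continuous, sub-Gaussian and non-Gaussian. Choose a zero $\zeta$ of $L$ with $\operatorname{Im}\zeta>0$. Put $b=1+\operatorname{Im}\zeta$ and $t=-b/\delta$.

Since $j$ is last in $S$, we have $T_Se_j=e_j$, and neither $q_S(y)$ nor $U_{SS}^\top y$ depends on $y_j$. Fix $y\in\mathcal Y^S$, and set $z=T_Sy+it\beta$. By (9) and (ii),
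$$|\mathcal F_S(z+ise_j)|\le Ce^{\delta ts}=Ce^{-bs},\qquad s\in\mathbb R .$$

Define
$$H(x;z)=e^{z_jx}\int g_S(\eta_1,\dots,\eta_{j-1},x)\prod_{k<j}\frac{e^{z_k\eta_k}}{L(\eta_k)}\,d\eta_1\cdots d\eta_{j-1}.$$
This function is entire in $(x,z)$ and, for fixed $z$, bounded on horizontal strips in $x$. Moreover,
$$\mathcal F_S(z+ise_j)=\int e^{isx}\frac{H(x;z)}{L(x)}\,dx.$$
Apply Lemma 1(c) to $W(x)=L(x)e^{-\lambda x^2}/(x-\zeta)$, with $\lambda$ large. It yields
$$\int\frac{e^{isx-\lambda x^2}H(x;z)}{x-\zeta}\,dx=\int w(\xi)\,\mathcal F_S(z+i(s+\xi)e_j)\,d\xi=O(e^{-bs}).$$
Moving the contour to $\operatorname{Im}x=b$ shows that the left side equals
$$2\pi i\,e^{is\zeta-\lambda\zeta^2}H(\zeta;z)+O(e^{-bs}).$$
Letting $s\to\infty$ forces $H(\zeta;z)=0$.

This holds for every $y\in\mathcal Y^S$, and $T_S$ is invertible. Hence $H(\zeta;\cdot)$ vanishes identically. But $g_S$ has no complex zeros, so $H(\zeta;z)$ is $e^{z_j\zeta}$ times the Laplace transform of a nowhere vanishing integrable function. When $j=1$, it is simply $e^{z_1\zeta}g_S(\zeta)$. In either case it cannot vanish identically. ∎

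### B.4 Proof of Proposition 3

The main step is a stability lemma for moment sequences. We use the strong Stieltjes theorem of Jones, Thron and Waadeland (1980) in the following form. If the matrices $(m_{r+s})_{r,s\in\mathbb Z}$ and $(m_{r+s+1})_{r,s\in\mathbb Z}$ are positive definite on finitely supported vectors, then $m_n=\int e^{nx}\rho(dx)$ for all $n\in\mathbb Z$ and some positive measure $\rho$ on $\mathbb R$.

**Lemma 2.** *For $0<a\le b$ there is $\epsilon_0>0$ with the following property. If $a\le\Phi''\le b$ and $0\le\epsilon\le\epsilon_0$, then there is a positive measure $\rho$ on $\mathbb R$ such that*
$$m_n:=e^{-\epsilon n^2}\int e^{nx-\Phi(x)}dx=\int e^{nx}\rho(dx),\qquad n\in\mathbb Z .$$

**Proof.** Replacing $n$ by $n+1$ changes $\Phi$ by a linear function and multiplies the sequence by a positive geometric factor. It therefore suffices to treat $(m_{r+s})$.

Put $K(t)=\log\int e^{tx-\Phi(x)}dx$. The Cramér–Rao inequality gives $K''\ge1/b$. The functions
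$$f_r(x)=\exp\{rx-\Phi(x)/2-K(2r)/2\},\qquad r\in\mathbb Z,$$
are unit vectors in $L^2(\mathbb R)$. Their Gram matrix $G$ satisfies
$$0<G_{rs}\le e^{-(r-s)^2/(2b)},\qquad \frac{m_{r+s}}{\sqrt{m_{2r}m_{2s}}}=e^{\epsilon(r-s)^2}G_{rs}.$$
The last matrix differs from $G$ in operator norm by at most $\sum_{n\in\mathbb Z}(e^{\epsilon n^2}-1)e^{-n^2/(2b)}$, which tends to zero with $\epsilon$. It remains to prove $G\succeq cI$, with $c>0$ depending only on $a$ and $b$. Related Riesz bounds appear in Borichev and Lyubarskii (2010); we give a direct proof.

Define $x_r$ by $\Phi'(x_r)=2r$. The bounds on $\Phi''$ give $x_{r+1}-x_r\ge2/b$ and
$$\Big(\frac a{2\pi}\Big)^{1/4}e^{-b(x-x_r)^2/4}\le f_r(x)\le\Big(\frac b{2\pi}\Big)^{1/4}e^{-a(x-x_r)^2/4}.$$

Let $(v_s)$ be a nonzero, finitely supported real sequence. Call $r$ *good* if $|v_s|\le2^{|s-r|}|v_r|$ for all $s$. For any $n$, an index $r$ maximizing $2^{-|r-n|}|v_r|$ is good and satisfies $|v_n|\le2^{-|r-n|}|v_r|$. Hence
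$$\sum_nv_n^2\le\frac53\sum_{r\text{ good}}v_r^2 .$$

For good $r$, write
$$\sum_sv_sf_s(x_r+x)=v_rf_r(x_r+x)P(x),\qquad P(x)=\sum_np_ne^{nx},$$
where $p_n=v_{r+n}f_{r+n}(x_r)/\{v_rf_r(x_r)\}$. These coefficients satisfy
$$p_0=1,\qquad |p_n|\le(b/a)^{1/4}\,2^{|n|}e^{-an^2/b^2}.$$
The series obeying these constraints form a compact set of entire functions under locally uniform convergence. None vanishes identically, since each has mean one on the segment $[0,2\pi i]$. Therefore $\int_0^{2/b}P(x)^2dx\ge c_1(a,b)>0$.

The intervals $[x_r,x_r+2/b]$ have disjoint interiors, and $f_r^2\ge(a/2\pi)^{1/2}e^{-2/b}$ on the $r$th interval. Summing over good $r$ gives $\|\sum_sv_sf_s\|_2^2\ge c\sum_sv_s^2$. ∎

**Proof of Proposition 3.** Write $h_{-1}=(h_2,\dots,h_p)$, and put $Z=h_{-1}+\delta Y_1e_l$ in the true model. It suffices to find $Q'$ under which $(Y_1,h'_{-1})$ has the law of $(Y_1,Z)$. With the matrix $U_\delta$, the remaining structural equations then coincide with the true ones.

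In the Gaussian family, $Y_1=A'(0)+\sigma^2h_1+\sigma\varepsilon$, with $\varepsilon$ an independent standard normal variable. The vector $(Y_1,Z)$ is normal. Its covariance minus $\sigma^2e_1e_1^\top$ is positive definite at $\delta=0$, and hence for small $\delta$. Give $(A'(0)+\sigma^2h'_1,h'_{-1})$ the normal law with this reduced covariance and with the mean of $(Y_1,Z)$.

Now let the family be integer-valued, with $A''\le V$. With respect to $\nu$ times Lebesgue measure, $(Y_1,Z)$ has density
$$\begin{aligned}M_z(n)&=\int e^{nx-A(x)}g(x,z-\delta ne_l)\,dx\\&=e^{-\epsilon n^2+n\ell(z)}\int e^{\gamma nx-A(x)}g(x,z)\,dx,\end{aligned} \tag{11}$$
where $\epsilon=\delta^2\Omega_{ll}/2$, $\gamma=1+\delta\Omega_{1l}$, and $\ell$ is affine. The formula defines $M_z(n)$ for all $n\in\mathbb Z$.

For small $\delta$, we have $\gamma\in[1/2,2]$. After the substitution $x'=\gamma x$, Lemma 2 applies with $a=\Omega_{11}/4$ and $b=4(\Omega_{11}+V)$, uniformly in $z$. The factor $e^{n\ell(z)}$ only translates the representing measure. Thus, for $|\delta|<\delta_0$ and every $z$, there is a positive measure $\rho_z$ with
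$$M_z(n)=\int e^{nx}\rho_z(dx),\qquad n\in\mathbb Z.$$

The pairs $(z,\rho)$ satisfying these countably many equations form a Borel set. By the Jankov–von Neumann theorem, a Borel relation between Polish spaces with nonempty sections has a universally measurable selection (Kechris, 1995, Theorem 18.1). We may therefore define
$$Q'(dx,dz)=L(x)\,\rho_z(dx)\,dz .$$
Its total mass is $\int\sum_n\nu\{n\}M_z(n)\,dz=1$. Under $Q'$, the density of $(Y_1,h'_{-1})$ is $\int e^{nx}\rho_z(dx)=M_z(n)$, as required. ∎

### B.5 Proofs of Theorems 1 and 2

Theorem 1 follows from Propositions 2 and 3, taking node $1$ to be first in the order. Proposition 3 also gives the negative statements of Theorem 2.

For the positive statements, take any rival and any causal order of $U'$. Its last node is a leaf of $U'$, so it passes the mixture test. By Proposition 1, it is also a leaf of $U$. The remaining nodes are ancestral in both graphs, and induction shows that the chosen order is a causal order of $U$. Proposition 2 then gives $U'=U$. Here we use that a family with bounded variance is sub-Gaussian.

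If $A''$ is unbounded and has limits at $\pm\infty$, one of those limits is infinite. The family is then not sub-Gaussian, which gives the last sentence of (b).

Finally, consider a continuous family with $U$ known. Given $(Y_1,\dots,Y_{j-1},h_{j+1},\dots,h_p)$, the law of $Y_j$ is a mixture over the conditional law of $\eta_j$. By Lemma 1(a), the law of $(Y_1,\dots,Y_j,h_{j+1},\dots,h_p)$ therefore determines that of $(Y_1,\dots,Y_{j-1},h_j,\dots,h_p)$. Applying this for $j=p,\dots,1$ determines $Q$. ∎

### B.6 Proof of Theorem 3

(a) Each $\mathcal K_B$ is compact when the confounder laws carry the weak topology. By Scheffé's lemma, the conditional law of $Y$ is continuous in $(U',h)$ in total variation. Hence $(U',Q')\mapsto\mathbb P_{U',Q'}(E)$ is continuous for every Borel set $E$.

Choose $B_0$ with $(U,Q)\in\mathcal K_{B_0}$. By Kiefer (1961), the event $d_{\rm K}(\mathbb P_n,\mathbb P_{U,Q})\le\tau_n$ has probability at least $1-Ce^{-n\tau_n^2}$, with $C$ depending only on $p$. On this event, the selected pair lies in $\mathcal K_{B_0}$, and its law is within $2\tau_n$ of $\mathbb P_{U,Q}$.

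Every limit point of pairs with these two properties is a rival, and so has matrix $U$. By compactness, $\|\widehat U-U\|_{\max}$ is bounded on this event by a deterministic sequence tending to zero. Once that bound is below $1/B_0$, the two graphs agree.

(b) Let node $1$ be a root, let $l\ne1$, and fix an integer $r>1/\kappa$. As in Appendix B.4, it suffices to approximate the law of $(Y_1,Z)$. Its density is
$$\int e^{yx-A(x)}g(x,z-\delta ye_l)\,dx.$$
Expand $g$ in $\delta$ through order $r-1$. By translation invariance in $z$, the remainder has $L^1$ norm at most
$$\frac{|\delta|^r}{r!}\int\Big(\int|y|^rP_x(dy)\Big)|\partial_l^rg(x,z)|\,dx\,dz=O(|\delta|^r).$$
The integral is finite because the moments of $P_x$ are polynomials in the derivatives of $A$.

Put $\mathcal D=A'(x)-\partial_x$. For the rapidly decaying functions $f$ that occur here, integration by parts gives
$$\int y\,e^{yx-A(x)}f(x)\,dx=\int e^{yx-A(x)}\mathcal Df(x)\,dx.$$
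The Taylor polynomial is therefore a mixture with the signed mixing density
$$\sum_{s=0}^{r-1}\frac{(-\delta)^s}{s!}\mathcal D^s\partial_l^sg=g\,(1+\delta\Psi_\delta).$$
This signed density has integral one, and $|\Psi_\delta(h)|\le Ce^{C|h|}$ for $|\delta|\le1$.

By Markov's inequality, the set where $|\delta\Psi_\delta|>1/2$ has mass $O(|\delta|^r)$ under $g(1+|\delta\Psi_\delta|)$. Replace the signed density by $g$ on that set, and renormalize. For small $\delta$, the resulting law $Q_\delta$ has density within a factor of $3$ of $g$, and
$$\|\mathbb P_{U_\delta,Q_\delta}-\mathbb P_{U,Q}\|_{\rm TV}=O(|\delta|^r).$$
Take $\delta=n^{-\kappa}$, using $Q$ itself for the finitely many $n$ at which $\delta$ is not small enough. The distance between the product laws is then $O(n^{1-\kappa r})\to0$. ∎
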